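# On Polynomial-Time Estimation and Prediction for Multivariate Multiresolution Tree-Structured Models with Arbitrary Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multivariate multiresolution tree-structured model, the best linear unbiased predictor (BLUP) is quickly computed once the variance parameters are known. With incomplete data, however, the likelihood for these parameters can be multimodal. We give a randomized estimator whose running time and accuracy are both guaranteed for every design. Suppose that the data are Gaussian with known measurement error variances, that their covariance matrix is affine in $d$ parameters ranging over a given convex body, and that any two covariance matrices in the model agree within a factor $\chi$. Then the mean squared error of the plug-in predictor, summed over all observed locations in units of the error variance, exceeds that of the BLUP by $O(d\sqrt{1+\log\chi})$. The covariance matrix of the error contrasts is estimated at the same rate in an affine invariant loss. No balance, replication or identifiability is needed, the variance components may be singular, and the order $d$ cannot be improved. For trees with bounded groups of correlated siblings, the number of arithmetic operations is nearly linear in the size of the tree, and polynomial in $d$, $\log\chi$ and the number of covariates. In contrast, for bivariate trees with $d=3$, the excess error can be of order $\log\chi$ at the global maximum of the likelihood, and of the order of the sample size at a local maximum.

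*Key words and phrases:* Empirical best linear unbiased predictor, linear covariance model, log-concave sampling, restricted maximum likelihood, variance components.

## 1. Introduction

Consider data $Z=Y+e$, where $Y$ is a latent spatial process and $e$ is measurement error. When $Y$ has a multiresolution tree structure, a change-of-resolution Kalman filter gives its best linear unbiased predictor (BLUP) in linear time (Chou, Willsky and Nikoukhah (1994) and Huang, Cressie and Gabrosek (2002)). Yue and Zhu (2006) extended the model and the filter to $m$ response variables and singular variance matrices. They also sought a fast and statistically justified way to estimate the variance parameters. For complete data from one source with a constant mean, they found explicit estimators and exact Wishart distributions. For other designs they maximized the likelihood numerically, without a guarantee on the running time or on the resulting predictor.

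The same gap is present in the theory of mixed models. For one balanced level, Efron and Morris (1972) showed that an unknown $m\times m$ variance matrix need cost no more than $m(m+1)$ error variances in total squared prediction error. For balanced multivariate designs, Calvin and Dykstra (1991) gave a globally convergent likelihood algorithm. For unbalanced designs, the standard results are asymptotic and keep the number of variance parameters fixed (Kackar and Harville (1984), Prasad and Rao (1990), Das, Jiang and Rao (2004) and Brown, Mukherjee and Weinstein (2018)). Moreover, the likelihood can have several local maxima (Gross, Drton and Petrović (2012) and Sturmfels, Timme and Zwiernik (2020)). The closest computational guarantee is that of Zwiernik, Uhler and Richards (2017). They showed that, with high probability, likelihood maximization in the linear covariance models of Anderson (1973) behaves like a concave problem. Their result needs more independent replicates than there are coordinates, whereas a spatial data set is usually a single vector.

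Here we show that a single vector suffices. For any linear covariance model with $d$ parameters in a convex body, we construct an estimator, computable in polynomial time, whose estimation and prediction errors are $O(d\sqrt{1+\log\chi})$. The number $\chi$ bounds the ratio of any two covariance matrices in the model. The constants are absolute, so the number of variables, the number of resolutions and the missing data pattern are unrestricted. To our knowledge, no polynomial-time estimator was known to come within logarithmic factors of $d$ for every design, even for tree-structured models.

The method combines several earlier ideas. We replace the log-determinant in the likelihood by its tangent, as in Wipf and Nagarajan (2008) and Zhou, Hu, Zhou and Lange (2019). We then sample from the Gibbs distribution of the resulting convex function at decreasing temperatures (compare Kalai and Vempala (2006) and McSherry and Talwar (2007)). Progress is measured by a Bregman divergence, as in Chen and Teboulle (1993). The randomization limits overfitting, a principle from adaptive data analysis (Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (2015)). The main new step is to bound the information that the iterates reveal about the data by their own prediction errors. This closes the recursion without any uniform law of large numbers.

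Section 2 specifies the model and Section 3 the algorithm. Section 4 gives the guarantees. Section 5 gives a lower bound and a comparison with likelihood maximization. The proofs are in three appendices.

## 2. Multivariate Multiresolution Tree-Structured Model

### 2.1. Model specification and assumptions

Let $(j,k)$ be the $k$th node on resolution $j=1,\dots,J$, and let it have $n_j$ children if $j<J$. Following Yue and Zhu (2006), attach to it the $m$-vectors
$$z_{j,k}=y_{j,k}+\epsilon_{j,k},\qquad y_{j,k}=\beta'x_{j,k}+u_{j,k},\qquad \epsilon_{j,k}\sim N(0,\Phi_j).$$
The stacked residuals of the roots are $N(0,H_1\otimes\Sigma_1)$. Those of the children of $(j,k)$ satisfy
$$u_{ch(j,k)}=1_{n_j}\otimes u_{j,k}+\omega_{ch(j,k)},\qquad \omega_{ch(j,k)}\sim N(0,H_{j+1}\otimes\Sigma_{j+1}).\tag{1}$$
The root vector, the innovations $\omega$ and the errors $\epsilon$ are independent. The $\Phi_j$ are known positive definite diagonal matrices, and the $H_j$ are known correlation matrices, possibly singular. The unknown $\theta=(\Sigma_1,\dots,\Sigma_J)$ has dimension $d=Jm(m+1)/2$. For a given $\sigma>0$, it ranges over
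$$\Theta=\{\theta:\ 0\preceq\Sigma_j\preceq\sigma I_m,\ j=1,\dots,J\},\tag{2}$$
where $\preceq$ is the positive semidefinite order.

We observe any fixed set of $N$ scalar entries of the $z_{j,k}$. Thus data can come from several resolutions, and single variables can be missing. Stacking the observed entries gives
$$Z=Y+e,\qquad Y\sim N(XB,V(\theta)),\qquad e\sim N(0,\Phi).\tag{3}$$
Here $V(\theta)\succeq0$ is linear in $\theta$, and $X$ has full column rank $p<N$ after redundant columns are removed.

### 2.2. Alternative specification via error contrasts

Let $n=N-p$. Let the $n$ columns of $U$ be an orthonormal basis of the orthogonal complement of the column space of $\Phi^{-1/2}X$. The error contrasts $z=U'\Phi^{-1/2}Z$ are $N(0,\Omega(\theta))$, where
$$\Omega(\theta)=I_n+U'\Phi^{-1/2}V(\theta)\Phi^{-1/2}U\succeq I_n.$$
Their likelihood is the restricted likelihood (Harville (1974)). The BLUP of $Y$ is
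$$\hat Y(\theta)=Z-\Phi^{1/2}Uw_\theta,\qquad w_\theta=\Omega(\theta)^{-1}z.\tag{4}$$

Our estimator uses only the following structure. A *linear covariance model with range $\chi$* consists of a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, and positive definite $n\times n$ matrices
$$\Omega(\theta)=A_0+\sum_{a=1}^d\theta^{(a)}A_a,\qquad \Omega(\theta)\preceq\chi\,\Omega(\tilde\theta)\quad\text{for all }\theta,\tilde\theta\in\Theta.\tag{5}$$
The symmetric matrices $A_a$ need not commute or be linearly independent. Under (1) and (2), each entry of $Y$ has variance at most $J\sigma$. Bounding the largest eigenvalue by the trace, we can take
$$\chi=1+NJ\sigma/\phi,\tag{6}$$
where $\phi$ is the smallest error variance.

### 2.3. Loss functions

For $\theta,\vartheta\in\Theta$, let $k_1,\dots,k_n$ be the eigenvalues of $\Omega(\theta)^{-1}\Omega(\vartheta)$, and define
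$$\ell(\theta,\vartheta)=(w_\theta-w_\vartheta)'\Omega(\vartheta)(w_\theta-w_\vartheta),\qquad h(\theta,\vartheta)=\sum_{i=1}^n\frac{(k_i-1)^2}{k_i+1}.$$
The loss $\ell$ controls prediction through (4). The loss $h$ measures estimation error. To second order at $\vartheta$, it is the quadratic form of the Fisher information in $\theta-\vartheta$. Thus $d$ is its natural size for an efficient estimator.

We also allow the model to be wrong. Call $z$ *regular* if it has a positive, continuously differentiable density $p_*$, and both $z$ and $w_*=-\nabla\log p_*(z)$ have finite second moments. Its distance from $N(0,\Omega(\vartheta))$ is measured by the relative Fisher information
$$\delta^2(\vartheta)=E\{(w_\vartheta-w_*)'\Omega(\vartheta)(w_\vartheta-w_*)\}.$$
If $z\sim N(0,\Omega_*)$, then
$$\delta^2(\vartheta)=\operatorname{tr}\big[\Omega_*^{-1}\{\Omega(\vartheta)-\Omega_*\}\Omega(\vartheta)^{-1}\{\Omega(\vartheta)-\Omega_*\}\big],\tag{7}$$
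which vanishes when $\vartheta$ is the true parameter.

## 3. Annealed Majorization Algorithm

Up to a constant, minus twice the log-likelihood is $z'\Omega(\theta)^{-1}z+\log\det\Omega(\theta)$. Replacing the second term by its tangent at $\tilde\theta$, and dropping constants, gives
$$Q(\theta\mid\tilde\theta)=z'\Omega(\theta)^{-1}z+\operatorname{tr}\{\Omega(\tilde\theta)^{-1}\Omega(\theta)\}.$$
This is convex in $\theta$, because $z'\Omega^{-1}z=\max_w(2z'w-w'\Omega w)$.

The algorithm has $S$ stages of $L$ steps each, where
$$L=\lceil6(1+\log\chi)\rceil,\qquad S=\lceil\log_2(2n\chi)\rceil.$$

1. Fix any $\theta_0\in\Theta$, without reference to the data.
2. For $s=1,\dots,S$ and $t=(s-1)L+1,\dots,sL$, put $\alpha_t=2^{s-S}/(4\sqrt L)$ and draw $\theta_t$ from the density
$$q_t(\theta\mid\theta_{t-1},z)\propto\exp\{-\alpha_tQ(\theta\mid\theta_{t-1})/2\},\qquad\theta\in\Theta.\tag{8}$$
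3. Let $\hat\theta$ be one of the $L$ iterates of the last stage, chosen uniformly at random.

Each density (8) is log-concave, however many modes the likelihood has. Expectations below include the randomization.

## 4. Parameter Estimation and Prediction

### 4.1. Finite-sample results

**Theorem 1.** *In any linear covariance model (5), if $z$ is regular, then for every $\vartheta\in\Theta$,*
$$E\,\ell(\hat\theta,\vartheta)\le96\,d\sqrt L+12\,\delta^2(\vartheta),\qquad E\,h(\hat\theta,\vartheta)\le160\,d\sqrt L+20\,\delta^2(\vartheta).$$

Theorem 1 allows the error variances to be among the unknown parameters. Together with Lemma 3 in Appendix I, it shows that in a correct model the Kullback–Leibler divergence from the true law of $z$ to the fitted law has mean at most $14\,dL^{3/2}$.

For a predictor $\tilde Y$, write $\mathcal R(\tilde Y)=E\{(\tilde Y-Y)'\Phi^{-1}(\tilde Y-Y)\}$. This is a total over the $N$ observed entries, not an average.

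**Theorem 2.** *Consider (3) with $\Phi$ known, where the contrasts satisfy (5).*

(i) *If the model holds with parameters $B$ and $\vartheta\in\Theta$, then*
$$\mathcal R\{\hat Y(\hat\theta)\}-\mathcal R\{\hat Y(\vartheta)\}\le96\,d\sqrt L.$$

(ii) *Suppose instead that $Y$ has any distribution with finite second moments, and is independent of $e\sim N(0,\Phi)$. Let $Y^*=Z-E(e\mid z)$, which is $E(Y\mid Z)$ when $p=0$. Then*
$$\mathcal R\{\hat Y(\hat\theta)\}-\mathcal R(Y^*)\le192\,d\sqrt L+26\inf_{\vartheta\in\Theta}\delta^2(\vartheta).$$

The proofs are in Appendix I. Neither uses the tree, so the results also cover crossed random effects, random slopes and linear models of coregionalization.

### 4.2. Computation

We count operations in real arithmetic. Suppose that $\Theta$ is given by a membership test, contains a known ball, and lies in the concentric ball with $\rho$ times its radius.

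**Theorem 3.** (i) *The draws (8) can be replaced by approximate draws so that each bound in Theorem 1 increases by at most $1+\delta^2(\vartheta)$. The algorithm then needs $SL$ evaluations of the gradient of $\log\det\Omega(\theta)$. The number of evaluations of $z'\Omega(\theta)^{-1}z$, membership tests and other operations is polynomial in*
$$d,\qquad\log\rho,\qquad\log(n\chi),\qquad\log\{2+z'\Omega(\theta_0)^{-1}z\}.$$

(ii) *In the model (1)–(3), let the tree have $N_T$ nodes, and let each $H_j$ be block diagonal with blocks of order at most $b$. Then $\hat\theta$ is obtained in*
$$N_T\,(bm+p)^3\cdot\operatorname{poly}\{d,\log(n\chi),\log(2+\|z\|)\}$$
*operations, for every missing data pattern.*

The proof is in Appendix II. With approximate draws, the bound in Theorem 2 (i) increases by at most 1. We have not tried to make the polynomial or the constants small.

### 4.3. Special cases

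#### 4.3.1. Independence, mass balance and compound symmetry

The independence case of Yue and Zhu (2006) has $b=1$, and their mass-balance case on a quad-tree has $b=4$. In both cases, (6) bounds the total excess prediction error by
$$O\Big(Jm^2\sqrt{1+\log(1+NJ\sigma/\phi)}\Big).$$

An unknown compound symmetric $H_j$ is also covered. If $P$ is the projection on constant vectors, then $H_j\otimes\Sigma_j=P\otimes\Gamma_j+(I-P)\otimes\tilde\Gamma_j$ with $\Gamma_j,\tilde\Gamma_j\succeq0$. Letting these two matrices vary separately over sets like (2) gives a linear model with twice as many parameters.

#### 4.3.2. Unknown range and smoothness

The term $\delta^2$ allows us to treat covariance functions that are not linear in their parameters. Suppose that $Y$ consists of $N$ scalar values of an $m$-variate Gaussian field, with mean $XB$ and
$$\operatorname{Cov}\{Y(s),Y(\tilde s)\}=\int_{[0,\infty)}e^{-\tau\|s-\tilde s\|^2}\,G(d\tau).\tag{9}$$
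Here $G$ is an unknown measure whose values are positive semidefinite $m\times m$ matrices. This class contains all linear models of coregionalization with isotropic Matérn components, whatever their number, ranges and smoothness.

**Corollary 1.** *Assume (9), $\Phi=I$ and $\operatorname{tr}G([0,\infty))\le\sigma$ for a known $\sigma\ge1$. Let $\kappa$ be the ratio of the largest to the smallest distance between distinct sites, and put $\lambda=1+\log(N\sigma\kappa)$. There is a predictor, computable in a number of operations polynomial in $N$, $m$, $\lambda$ and $\log(2+\|z\|)$, whose risk $\mathcal R$ exceeds that of the BLUP with known $G$ by at most $Cm^2\lambda^{5/2}$. The constant $C$ is absolute.*

## 5. Lower Bound and Comparison with Likelihood Maximization

The order $d$ in Theorem 2 is necessary. The following bound is of a classical type, and its constant agrees with the approximation of Kackar and Harville (1984).

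**Theorem 4.** *Fix a design (1)–(3) without covariates for which $\theta\mapsto V(\theta)$ is one-to-one, and observe $r$ independent copies of it. Then*
$$\liminf_{r\to\infty}\ \inf_{\tilde Y}\ \sup_{\vartheta\in\Theta}\big[\mathcal R(\tilde Y)-\mathcal R\{\hat Y(\vartheta)\}\big]\ge2d.$$

Such designs exist for all $J$ and $m$. One example is the independence case with all $n_j\ge2$ and complete data on the finest resolution. Replication does not change the range of the model.

Likelihood maximization does not satisfy a bound like that of Theorem 2. Take $J=m=2$, $H_1=I$ and $\Phi=I$, with $\Sigma_2=0$ known. There are no covariates, so maximum likelihood and restricted maximum likelihood coincide. There are $r+1$ roots with $M$ children each. We observe all children of one root, and one child of each other root. Let $\Theta=\{\Sigma:0\preceq\Sigma\preceq2I_2\}$, so that $d=3$, $n=2(M+r)$ and $\chi=1+2M$. The true value is $\Sigma_1=I_2$. Put
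$$\mathcal E(\Sigma)=\|\hat Y(\Sigma)-\hat Y(I_2)\|^2.$$
The mean of $\mathcal E$ at an estimate is the excess risk of its plug-in predictor.

**Theorem 5.** *In this design, let $r\ge49$.*

(i) *If $M=400r$, then with probability at least $1/5$ the likelihood has a local maximizer on $\Theta$ at which $\mathcal E\ge n/12832$.*

(ii) *If $M=\lceil e^{8r}\rceil$, then with probability at least $1/5$ every global maximizer has $\mathcal E\ge(\log\chi)/144$.*

In both cases the excess risk of $\hat Y(\hat\theta)$ is $O(\sqrt{\log n})$, and $\log\chi$ has the order of $\log n$. Part (i) does not say that a particular ascent algorithm finds the bad maximum. It shows that convergence to a local maximum does not certify a good fit. Theorems 4 and 5 are proved in Appendix III.

Two questions remain. We do not know whether the factor $\sqrt L$ can be removed in polynomial time. A similar factor arises from repeated use of the data in private covariance estimation (Kamath, Li, Singhal and Ullman (2019)). Also, Theorem 2 concerns the latent values at observed entries. Prediction elsewhere can depend on parameters that the design does not identify, and so needs further assumptions.

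## Appendix I. Estimation and Prediction Theory

Fix $\vartheta\in\Theta$ and write $\delta=\delta(\vartheta)$. The algorithm, $\chi$, $\ell$, $h$ and $\delta$ are unchanged when $z$ and $\Omega(\theta)$ are replaced by $Cz$ and $C\Omega(\theta)C'$, with $C$ invertible. Hence, in Lemmas 1 and 2 and the proof of Theorem 1, we assume that $\Omega(\vartheta)=I$. Put
$$K_t=\Omega(\theta_t)^{-1},\qquad\Delta_t=K_t-I,\qquad D_t=\operatorname{tr}\Delta_t-\log\det K_t\ge0,$$
and
$$\ell_t=E\|\Delta_tz\|^2,\qquad h_t=E\,h(\theta_t,\vartheta),\qquad b_t=ED_t,\qquad\mathcal I_t=\delta^2+\sum_{i=1}^t\alpha_i^2\ell_i.$$
Thus $\ell_t=E\,\ell(\theta_t,\vartheta)$. The eigenvalues of $K_t$ lie in $[1/\chi,\chi]$, so all these quantities are finite.

The first lemma measures the progress of one step. Its use of uniform measure on a convex set is in the spirit of Hartigan (2004).

**Lemma 1.** *For $t\ge1$,*
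$$\ell_t+E(z'\Delta_tz-\operatorname{tr}\Delta_t)+b_t\le b_{t-1}+2d/\alpha_t.$$

**Proof.** Condition on $z$ and $\theta_{t-1}$, and let $f=\alpha_tQ(\cdot\mid\theta_{t-1})/2$. For $0<c\le1$, convexity gives $\vartheta+c(\Theta-\vartheta)\subset\Theta$. Therefore
$$c^d\int_\Theta e^{-f(\vartheta+c(\theta-\vartheta))}\,d\theta\le\int_\Theta e^{-f(\theta)}\,d\theta,$$
with equality at $c=1$. The left derivative of the left side at $c=1$ is thus nonnegative. That is,
$$E\{\nabla f(\theta_t)'(\theta_t-\vartheta)\mid z,\theta_{t-1}\}\le d.\tag{10}$$

Since $\Omega$ is affine, its derivative in the direction $\theta_t-\vartheta$ is $K_t^{-1}-I$. Hence
$$\frac2{\alpha_t}\nabla f(\theta_t)'(\theta_t-\vartheta)=z'(K_t^2-K_t)z+\operatorname{tr}(K_{t-1}K_t^{-1})-\operatorname{tr}K_{t-1}.$$
Now $K_t^2-K_t=\Delta_t^2+\Delta_t$. Applying $x\ge1+\log x$ to the eigenvalues of $K_{t-1}K_t^{-1}$ gives
$$\operatorname{tr}(K_{t-1}K_t^{-1})-\operatorname{tr}K_{t-1}\ge-D_{t-1}-\log\det K_t=D_t-D_{t-1}-\operatorname{tr}\Delta_t.$$
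Substitute these in (10) and take expectations. ∎

In a correct model, the middle term in Lemma 1 would vanish if $\theta_t$ were independent of $z$. The next lemma bounds it. The proof combines the identity of Stein (1981), as applied to exponential weights by Leung and Barron (2006), with the additivity of Fisher information over successive releases (compare Hannun, Guo and van der Maaten (2021)).

**Lemma 2.** *Let $t\ge0$, and let $G$ be a symmetric matrix that is a bounded measurable function of $\theta_t$. Then*
$$|E(z'Gz-\operatorname{tr}G)|\le\big(\mathcal I_t\,E\|Gz\|^2\big)^{1/2}.$$

**Proof.** Let $\mathcal F_i$ be generated by $z,\theta_1,\dots,\theta_i$. Differentiating (8), including its normalizing constant, gives
$$\xi_i:=\nabla_z\log q_i(\theta_i\mid\theta_{i-1},z)=-\alpha_i\{\Delta_iz-E(\Delta_iz\mid\mathcal F_{i-1})\}.$$
The $\xi_i$ are martingale differences, and $E\|\xi_i\|^2\le\alpha_i^2\ell_i$. The vector $z-w_*$ is $\mathcal F_0$-measurable, and $E\|z-w_*\|^2=\delta^2$. With $\Xi=\sum_{i\le t}\xi_i$, orthogonality gives
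$$E\|\Xi+z-w_*\|^2\le\mathcal I_t.\tag{11}$$

Consider the vector field
$$g(z)=E(Gz\mid z)=\int_{\Theta^t}G(\theta_t)z\prod_{i=1}^tq_i(\theta_i\mid\theta_{i-1},z)\,d\theta_1\cdots d\theta_t.$$
Because $\Theta$ is compact, we can differentiate under the integral to get
$$\operatorname{div}g(z)=E\{\operatorname{tr}G+(Gz)'\Xi\mid z\}.$$
Also $\|g(z)\|=O(\|z\|)$ and $|\operatorname{div}g(z)|=O(1+\|z\|^2)$. By regularity, both $p_*g$ and $\operatorname{div}(p_*g)$ are integrable, so the latter integrates to zero. This says that $E\operatorname{div}g=E(g'w_*)$. It follows that
$$E(z'Gz-\operatorname{tr}G)=E\{(Gz)'(\Xi+z-w_*)\}.$$
The Cauchy–Schwarz inequality and (11) finish the proof. ∎

**Lemma 3.** *If $\chi\ge1$ and $k\ge1/\chi$, then $k-1-\log k\le(1+\log\chi)(k-1)^2/(k+1)$.*

**Proof.** For $k\ge1$, use $\log k\ge2(k-1)/(k+1)$. For $k<1$, put $x=-\log k\le\log\chi$. The inequality with $1+x$ in place of $1+\log\chi$ rearranges to $xk(3-k)\le2(1-k)$. This holds because $x\le(1-k)/\sqrt k$ and $\sqrt k\,(3-k)\le2$. ∎

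**Proof of Theorem 1.** Apply Lemma 2 with $G=\Delta_t$, and use $(\mathcal I_t\ell_t)^{1/2}\le(\mathcal I_t+\ell_t)/2$. Lemma 1 becomes
$$\tfrac12\ell_t+b_t\le b_{t-1}+\tfrac12\mathcal I_t+2d/\alpha_t.\tag{12}$$

Next take $G=\Delta_t^2(K_t+I)^{-1}$, whose trace is $h(\theta_t,\vartheta)$. The number $(k-1)^2/(k+1)$ is at most both $(k-1)^2$ and $|k-1|$. So $z'Gz$ and $\|Gz\|^2$ are both at most $\|\Delta_tz\|^2$. Lemmas 3 and 2 give
$$6b_t/L\le h_t\le\ell_t+(\mathcal I_t\ell_t)^{1/2}\le\tfrac32\ell_t+\tfrac12\mathcal I_t.\tag{13}$$
In particular $\ell_t/2\ge2b_t/L-\mathcal I_t/6$, and (12) yields
$$(1+2/L)\,b_t\le b_{t-1}+\tfrac23\mathcal I_t+2d/\alpha_t.\tag{14}$$

For $s=0,\dots,S$, define
$$a_s=8d\sqrt L\,2^{S-s},\qquad v_s=a_s+\delta^2,\qquad g_s=b_{sL}/L.$$
Let $\bar\ell_s$ be the average of $\ell_t$ over stage $s$. During that stage, $2d/\alpha_t=a_s$ and $\mathcal I_t\le\mathcal I_{sL}$. Summing (12) over the stage gives
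$$\bar\ell_s\le2g_{s-1}+\mathcal I_{sL}+2a_s.\tag{15}$$
Now iterate (14) over the stage. Since $(1+2/L)^L\ge4$ and $\sum_{i\ge1}(1+2/L)^{-i}=L/2$, we get
$$g_s\le\tfrac14g_{s-1}+\tfrac13\mathcal I_{sL}+\tfrac12a_s.\tag{16}$$
Finally, the choice of $\alpha_t$ gives
$$\mathcal I_{sL}=\delta^2+\frac1{16}\sum_{i=1}^s4^{i-S}\,\bar\ell_i.\tag{17}$$

We prove by induction that $g_s\le2v_s$ for $s\ge0$, and that $\bar\ell_s\le12v_s$ for $s\ge1$. To start, $g_0\le b_0\le n\chi\le2^S\le v_0$.

Suppose that the claims hold before stage $s$. Since $v_i\le2^{s-i}v_s$ for $i<s$, we have $g_{s-1}\le4v_s$. Also, (17) gives
$$\mathcal I_{sL}\le\delta^2+\frac{12}{16}v_s\sum_{i<s}2^{i-s}+\frac{\bar\ell_s}{16}\le\delta^2+\frac34v_s+\frac{\bar\ell_s}{16}.$$
By (15), $\frac{15}{16}\bar\ell_s\le(8+\frac34+2)v_s$, and so $\bar\ell_s\le12v_s$. Consequently $\mathcal I_{sL}\le\delta^2+\frac32v_s$. Then (16) gives
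$$g_s\le v_s+\tfrac13\delta^2+\tfrac12v_s+\tfrac12a_s\le2v_s,$$
which completes the induction.

Therefore $E\,\ell(\hat\theta,\vartheta)=\bar\ell_S\le12v_S$. By (13),
$$E\,h(\hat\theta,\vartheta)\le\tfrac32\bar\ell_S+\tfrac12\mathcal I_{SL}\le20v_S.$$
Since $v_S=8d\sqrt L+\delta^2$, the theorem follows. ∎

**Proof of Theorem 2.** We return to the coordinates of Section 2.2. There $z=U'\Phi^{-1/2}Y+\zeta$, where $\zeta=U'\Phi^{-1/2}e$ is $N(0,I_n)$ and independent of $Y$. Thus $z$ has a smooth positive density. Differentiating the convolution gives $w_*=E(\zeta\mid z)$, so $z$ is regular. The component of $\Phi^{-1/2}e$ orthogonal to the columns of $U$ is independent of $z$. Hence $Y^*=Z-\Phi^{1/2}Uw_*$.

The error $Y^*-Y=e-E(e\mid z)$ has mean zero given $z$ and $\hat\theta$. Therefore
$$\mathcal R\{\hat Y(\hat\theta)\}-\mathcal R(Y^*)=E\|w_{\hat\theta}-w_*\|^2.\tag{18}$$
In (i), we have $w_*=w_\vartheta$, $Y^*=\hat Y(\vartheta)$ and $\delta(\vartheta)=0$. Since $\Omega(\vartheta)\succeq I$, (18) is at most $E\,\ell(\hat\theta,\vartheta)$. In (ii), (18) is at most $2E\,\ell(\hat\theta,\vartheta)+2\delta^2(\vartheta)$ for every $\vartheta$. Apply Theorem 1 in each case. ∎

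## Appendix II. Computation

We use the following standard result on log-concave sampling (Lovász and Vempala (2006); see also Kook and Vempala (2025)).

**Lemma 4.** *Let $\Theta$ be given as in Section 4.2. Let $f$ be a convex function on $\Theta$ that can be evaluated, and whose oscillation is at most a known $F$. For $0<\varepsilon<1/2$, one can generate a point of $\Theta$ whose law is within $\varepsilon$ in total variation of the density proportional to $e^{-f}$. The number of evaluations, membership tests and arithmetic operations is polynomial in $d$, $\log\rho$, $\log(2+F)$ and $\log(1/\varepsilon)$.*

**Proof of Theorem 3.** (i) The coefficients of the linear part of $Q(\cdot\mid\theta_{t-1})$ are $\operatorname{tr}\{\Omega(\theta_{t-1})^{-1}A_a\}$. They form the gradient of $\log\det\Omega$ at $\theta_{t-1}$. Moreover,
$$0\le Q\le\chi\{z'\Omega(\theta_0)^{-1}z+n\}.$$
Apply Lemma 4 at each step with $\varepsilon=1/(2SLn\chi^2)$. This gives the operation count.

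Given $z$, the exact and approximate algorithms can be coupled so that they differ with probability at most $1/(2n\chi^2)$. In the coordinates where $\Omega(\vartheta)=I$, we always have $\ell\le\chi^2\|z\|^2$ and $h\le n\chi$. Lemma 2 with $t=0$ and $G=I$ gives
$$E\|z\|^2-n\le(\delta^2+E\|z\|^2)/2,$$
so $E\|z\|^2\le2n+\delta^2$. Each expected loss therefore increases by at most $1+\delta^2$.

(ii) In coordinates that are orthonormal for the Frobenius norm, the set (2) has $\rho=\sqrt{Jm}$. Membership costs $O(Jm^3)$ operations. It remains to evaluate the two functions in (i). We use an information form of the upward Kalman filter that permits any missing data pattern and singular innovations.

Hold $Z$ fixed, let $c$ be a scalar, and average over the residual process $u$ at the observed entries. This gives
$$E_u\,e^{-\frac12(cZ-XB-u)'\Phi^{-1}(cZ-XB-u)}=\det(I+\Phi^{-1}V)^{-1/2}\,e^{-\frac12(cZ-XB)'(\Phi+V)^{-1}(cZ-XB)}.\tag{19}$$
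We integrate out the innovations in (1) from the leaves upward, one block of $H_j$ at a time.

Inductively, the observations at or below a node $v$ contribute a constant times $\exp(-\eta_v'M_v\eta_v/2)$, where $\eta_v=(u_v',B',c)'$ and $M_v\succeq0$. For one block of children of $v$, with innovation $\omega\sim N(0,W)$, the sum of their quadratic forms is
$$\omega'P\omega+2\omega'R\eta_v+\eta_v'T\eta_v,\qquad P\succeq0.$$
Integration over $\omega$ produces the factor $\det(I+WP)^{-1/2}$ and the quadratic form with matrix
$$T-R'(I+WP)^{-1}WR.$$
The inverse exists for all $W,P\succeq0$. Summing over the blocks, and adding the terms for observations at $v$, gives $M_v$. The roots are treated as children of a node with residual zero.

This recursion costs $O\{N_T(bm+p)^3\}$ operations, and returns both the determinant and the quadratic form in (19). The usual restricted likelihood identities (Harville (1974)) then give
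$$z'\Omega^{-1}z=\min_B\,(Z-XB)'(\Phi+V)^{-1}(Z-XB),$$
$$\det\Omega=\det(I+\Phi^{-1}V)\,\frac{\det\{X'(\Phi+V)^{-1}X\}}{\det(X'\Phi^{-1}X)}.$$
Differentiating the recursion gives each of the $d$ partial derivatives of $\log\det\Omega$ at the same order of cost. The matrix $U$ is never formed. ∎

**Proof of Corollary 1.** Rescale space so that every squared distance $x$ between sites lies in $\{0\}\cup[1,\kappa^2]$. Put $\nu=\lceil\log_2(2N\sigma)\rceil$. We approximate $e^{-\tau x}$ within $2^{-\nu}$, uniformly in such $x$.

For $\tau\le2^{-\nu}\kappa^{-2}$, use the constant 1. For $\tau\ge\nu$, use the indicator of $x=0$. Otherwise, choose the integer $k$ with $2^{k-1}<\tau\le2^k$, and keep the terms $i<\nu$ in
$$e^{-\tau x}=\sum_{i\ge0}(1-\tau2^{-k})^i\,\frac{(2^kx)^ie^{-2^kx}}{i!}.$$
The omitted terms total at most $2^{-\nu}$, because the Poisson probabilities sum to one. Altogether, $O(\lambda^2)$ fixed functions of $x$ are used.

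Multiply these functions by symmetric $m\times m$ matrices, and restrict to the observed entries. This gives a known linear space of matrices of dimension $O(m^2\lambda^2)$. Integrating the approximations against $G$ shows that this space contains a matrix within $N\sigma2^{-\nu}\le1/2$ of $\operatorname{Var}(Y)$ in Frobenius norm.

Let $A_1,\dots,A_d$ be a Frobenius-orthonormal basis of the image of this space under $A\mapsto U'AU$. Put $A_0=I$ and
$$\Theta=\{\theta:\ \|\theta\|\le N\sigma+1,\ \Omega(\theta)\succeq I/2\}.$$
This set contains the ball of radius $1/2$ about zero, and we can take $\rho=\chi=2(N\sigma+2)$. The true covariance matrix $\Omega_*$ of $z$ satisfies $\Omega_*\succeq I$ and $\|\Omega_*-I\|_F\le N\sigma$. Hence some $\vartheta\in\Theta$ has $\|\Omega(\vartheta)-\Omega_*\|_F\le1/2$, and (7) gives $\delta^2(\vartheta)\le1/2$.

Use the predictor (4) at $\hat\theta$. Since $\Omega(\vartheta)\succeq I/2$, the excess risk (18) is at most $4\{E\,\ell(\hat\theta,\vartheta)+\delta^2(\vartheta)\}$. As $L=O(\lambda)$, Theorems 1 and 3 (i) give the result, with dense matrix computations for the evaluations. ∎

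## Appendix III. Lower Bounds

**Proof of Theorem 4.** We use the van Trees argument (Gill and Levit (1995)). Scale the data so that $\Phi=I$, and write a predictor as $Z-\hat w$. As in (18), its excess risk at $\theta$ is $E\|\hat w-w_\theta\|^2$. By Jensen's inequality, we may assume that $\hat w$ is not randomized.

Let $\Omega$ and $A_a$ refer to one copy, and let $z_1,\dots,z_r$ be the copies. Fix an interior point $\vartheta$ and put $K=\Omega(\vartheta)^{-1}$. Choose linear coordinates on $\Theta$ in which the matrix with entries $\frac12\operatorname{tr}(KA_aKA_b)$ is the identity. Let $\theta=\vartheta+t/\sqrt r$, where $t$ has density
$$\psi(t)=\prod_{a=1}^d\tau^{-1}\cos^2\{\pi t_a/(2\tau)\}\qquad\text{on }[-\tau,\tau]^d.$$
For large $r$, all these parameters lie in $\Theta$. With $p_t$ the density of the data, define
$$s_a=\frac{\partial\log(\psi p_t)}{\partial t_a},\qquad f_a=-r^{-1/2}(KA_aKz_i)_{i=1}^r.$$

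If the Bayes risk is finite, integration by parts in $t$ gives
$$E\Big\{(\hat w-w_\theta)'\sum_as_af_a\Big\}=\sum_aE\Big(f_a'\frac{\partial w_\theta}{\partial t_a}\Big)\longrightarrow\gamma:=\sum_a\operatorname{tr}(K^2A_aKA_a).$$
Given $t$, each $f_a'f_b$ is an average of independent terms. It converges in $L^2$ to a constant, uniformly in $t$, and the diagonal limits sum to $\gamma$. The likelihood scores have bounded fourth moments, and $E(s_as_b)\to(1+\pi^2/\tau^2)1\{a=b\}$. Hence
$$E\Big\|\sum_as_af_a\Big\|^2\longrightarrow(1+\pi^2/\tau^2)\gamma.$$

By the Cauchy–Schwarz inequality, the lower limit of the minimax excess risk is at least $\gamma/(1+\pi^2/\tau^2)$. Finally, $\gamma\ge2d\,\lambda_{\min}(K)$. Let $\tau\to\infty$, and then let $\vartheta\to0$. ∎

**Proof of Theorem 5.** Put $\varepsilon=1/M$. Let $x$ be the mean of the $M$ observations under the fully observed root. Let $x_1,\dots,x_r$ be the other observations, and put $C=r^{-1}\sum_ix_ix_i'$. Up to a term free of $\Sigma$, minus twice the log-likelihood is
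$$f(\Sigma)=\log\det(\Sigma+\varepsilon I)+x'(\Sigma+\varepsilon I)^{-1}x+r\,g(\Sigma),$$
where $g(\Sigma)=\log\det(\Sigma+I)+\operatorname{tr}\{C(\Sigma+I)^{-1}\}$.

We work on the event
$$1\le\|x\|\le2,\qquad\|C-2I\|_F\le7/\sqrt r.$$
The first condition has probability above $0.4$, since $x\sim N(0,(1+\varepsilon)I_2)$. The second has probability at least $25/49$, since $E\|C-2I\|_F^2=24/r$. They are independent, so the event has probability at least $1/5$. On it, $I\preceq C\preceq3I$.

If $\Sigma$ has a unit eigenvector $v$ with eigenvalue at most $1/3$, then
$$\mathcal E(\Sigma)\ge\sum_{i=1}^r\big[v'\{(\Sigma+I)^{-1}-I/2\}x_i\big]^2\ge\frac r{16}\,v'Cv\ge\frac r{16}.\tag{20}$$
So it suffices to locate maximizers with $\lambda_{\min}(\Sigma)\le1/3$. Write $\bar x=x/\|x\|$.

(i) Take any $\Sigma\in\Theta$ with $\lambda_{\min}(\Sigma)=2\varepsilon$. Write $\Sigma=a\,uu'+2\varepsilon\,vv'$, with $u,v$ orthonormal and $a\ge2\varepsilon$. Let $s=|v'\bar x|$ and $\tilde\Sigma=a\,\bar x\bar x'\in\Theta$. The matrix $uu'-\bar x\bar x'$ has eigenvalues $\pm s$. Therefore
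$$g(\Sigma)-g(a\,uu')\ge-6\varepsilon,\qquad g(a\,uu')-g(\tilde\Sigma)\ge-14\min(a,1)\,s/\sqrt r.$$
Since $\|x\|\ge1$, it follows that
$$f(\Sigma)-f(\tilde\Sigma)\ge\log3-\frac{6r}M+s^2\Big(\frac1{3\varepsilon}-\frac1{a+\varepsilon}\Big)-14\min(a,1)\sqrt r\,s.$$

If $a\ge5\varepsilon$, the last two terms total at least $Ms^2/6-14\sqrt r\,s\ge-294r/M$. If $a<5\varepsilon$, they total at least $-70\sqrt r/M\ge-294r/M$. As $M=400r$, we obtain
$$f(\Sigma)-f(\tilde\Sigma)\ge\log3-3/4>0.$$
Thus a minimizer of $f$ on the compact set $\{\Sigma\in\Theta:\lambda_{\min}(\Sigma)\le2\varepsilon\}$ has $\lambda_{\min}(\Sigma)<2\varepsilon$. It is therefore a local maximizer of the likelihood on $\Theta$. Apply (20), with $n=802r$.

(ii) If $\lambda_{\min}(\Sigma)\ge1/3$, then $f(\Sigma)\ge-2\log3>-3$. On the other hand,
$$f(\bar x\bar x')\le5+7r-\log M\le5-r<-3.$$
So every global maximizer of the likelihood satisfies (20). Since $\log\chi\le9r$, the result follows. ∎

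## References

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* **1**, 135-141.

Brown, L. D., Mukherjee, G. and Weinstein, A. (2018). Empirical Bayes estimates for a two-way cross-classified model. *Ann. Statist.* **46**, 1693-1720.

Calvin, J. A. and Dykstra, R. L. (1991). Maximum likelihood estimation of a set of covariance matrices under Löwner order restrictions with applications to balanced multivariate variance components models. *Ann. Statist.* **19**, 850-869.

Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* **3**, 538-543.

Chou, K. C., Willsky, A. S. and Nikoukhah, R. (1994). Multiscale systems, Kalman filters, and Riccati equations. *IEEE Trans. Automat. Control* **39**, 479-492.

Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. *Ann. Statist.* **32**, 818-840.

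Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. In *Proc. 47th ACM Symposium on Theory of Computing*, 117-126.

Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* **59**, 335-347.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Gross, E., Drton, M. and Petrović, S. (2012). Maximum likelihood degree of variance component models. *Electron. J. Statist.* **6**, 993-1016.

Hannun, A., Guo, C. and van der Maaten, L. (2021). Measuring data leakage in machine-learning models with Fisher information. In *Proc. 37th Conference on Uncertainty in Artificial Intelligence*.

Hartigan, J. A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* **67**, 285-288.

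Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. *Biometrika* **61**, 383-385.

Huang, H.-C., Cressie, N. and Gabrosek, J. (2002). Fast, resolution-consistent spatial prediction of global processes from satellite data. *J. Comput. Graph. Statist.* **11**, 63-88.

Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *J. Amer. Statist. Assoc.* **79**, 853-862.

Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization. *Math. Oper. Res.* **31**, 253-266.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. In *Proc. 32nd Conference on Learning Theory*.

Kook, Y. and Vempala, S. (2025). Sampling and integration of logconcave functions by algorithmic diffusion. In *Proc. 57th ACM Symposium on Theory of Computing*.

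Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**, 3396-3410.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proc. 47th IEEE Symposium on Foundations of Computer Science*, 57-68.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In *Proc. 48th IEEE Symposium on Foundations of Computer Science*, 94-103.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. *J. Amer. Statist. Assoc.* **85**, 163-171.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

Sturmfels, B., Timme, S. and Zwiernik, P. (2020). Estimating linear covariance models with numerical nonlinear algebra. *Algebr. Statist.* **11**, 31-52.

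Wipf, D. and Nagarajan, S. (2008). A new view of automatic relevance determination. In *Advances in Neural Information Processing Systems* **20**.

Yue, W. and Zhu, J. (2006). On estimation and prediction for multivariate multiresolution tree-structured spatial linear models. *Statist. Sinica* **16**, 981-1020.

Zhou, H., Hu, L., Zhou, J. and Lange, K. (2019). MM algorithms for variance components models. *J. Comput. Graph. Statist.* **28**, 350-361.

Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. Roy. Statist. Soc. Ser. B* **79**, 1269-1292.
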